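# Sharp Gabor frame bounds for modulation spaces in the sparse limit

Claude

*Autonomous unpublished manuscript*

The Gabor coefficients of a signal in the modulation space $\mathcal M^p$ are $p$-summable, and smaller $p$ means a sparser signal. We ask what happens to the optimal frame bounds $A_p$ and $B_p$ as $p\to0$. For the Gaussian window and a planar lattice of density $D>1$ they converge to $D-1$ and $D$, and we determine the next term of both expansions. For the lower bound this term is the ground state energy of a Coulomb gas on the lattice. For irregular sampling sets the limits are given by the Beurling densities. No window on a lattice, in any dimension, has better limits than $D-1$ and $D$. In particular, the constants in the Gabor characterization of $\mathcal M^p$ are never uniform in $p<1$.

*Index Terms*—Beurling density, Coulomb gas, Fock space, frame bounds, Gabor frame, modulation space, sparsity.

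## I. INTRODUCTION

Gabor analysis describes a signal through samples of its short-time Fourier transform. For $z=(x,\omega)\in\mathbb R^{2d}$ write $g_z(t)=e^{2\pi i\langle\omega,t-x\rangle}g(t-x)$. With the Gaussian $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, the transform and the modulation quasi-norm are

$$Vf(z)=\langle f,\varphi_z\rangle,\qquad \|f\|_{\mathcal M^p}^p=\int_{\mathbb R^{2d}}|Vf(z)|^p\,dz. \tag{1}$$

Given a window $g$ and a discrete set $\Lambda\subset\mathbb R^{2d}$, let $A_p$ and $B_p$ be the best constants in

$$A_p\|f\|_{\mathcal M^p}^p\le\sum_{\lambda\in\Lambda}|\langle f,g_\lambda\rangle|^p\le B_p\|f\|_{\mathcal M^p}^p,\qquad f\in\mathcal M^p. \tag{2}$$

Dahlke, Heuer, Holzmann, and Tafo [6] base their results on denoising and compression on this equivalence, written with the constants $\tilde C_1=A_p^{1/p}$ and $\tilde C_2=B_p^{1/p}$. Their rates improve as $p$ decreases. They suggest that the constants are uniform for $p<1$, or at least depend moderately on $p$ [6, Section II].

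Here we ask a more precise question. Do $A_p$ and $B_p$ have limits as $p\to0$, and what do these limits measure? For the Gaussian window and every lattice $\Lambda\subset\mathbb R^2$ of density $D>1$ we prove

$$A_p=D-1+p\,J(\Lambda)+o(p),\qquad B_p=D+p\,M(\Lambda)+o(p). \tag{3}$$

The constant $M(\Lambda)$ is the maximum of the periodic logarithmic potential of $\Lambda$. The constant $J(\Lambda)$ is, up to an explicit shift, the least Coulomb energy of a subset of $\Lambda$ of density one. Both terms in (3) are needed to find the asymptotics of $\tilde C_1$ and $\tilde C_2$.

The leading terms have a simple interpretation. For small $p$, the sum in (2) counts nonzero coefficients and the integral in (1) measures area. There are $D$ coefficients per unit area, and a signal has enough freedom to make one of them vanish. The second term of $A_p$ records the best choice of the vanishing coefficients.

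For fixed $p<1$, equivalences of the form (2) were established by Galperin and Samarah [7], see also Rauhut [12] and Toft [18]. Lyubarskii [9], Seip [15], and Seip and Wallstén [16] determined when the Gaussian generates a frame. Sharp information on the bounds has centred on $p=2$. Borichev, Gröchenig, and Lyubarskii [4] showed that $A_2\asymp D-1$ for square lattices near the critical density, and the leading coefficient of $B_2/A_2$ in that regime is given in [11, Proposition 8.6]. We know of no earlier result that identifies even the leading terms in (3).

Our proofs draw on an identity of Carlen [5] and on the idea of Berndtsson and Ortega-Cerdà [2] to modify the weight by a potential of the sampling set. The passage to a stationary limit, the smearing of charges and the screening argument adapt methods of Sandier and Serfaty [14] and Rougerie and Serfaty [13].

Section II gives an obstruction valid for all windows. Section III shows that the Gaussian attains it, and Section IV contains the expansion (3). Examples follow in Section V and open questions in Section VI. The proofs are collected in Section VII.

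## II. MODULATION SPACES AND GENERAL WINDOWS

Throughout, $0<p\le2$, and $\mathcal M^p$ consists of those $f\in\mathcal L^2(\mathbb R^d)$ for which (1) is finite. The modulation quasi-norm is always taken with the Gaussian. We identify $(x,\omega)$ with $x-i\omega\in\mathbb C^d$. By the Bargmann transform, see Gröchenig [8, Section 3.4], the functions $|Vf|$ with $f\in\mathcal M^p$ are exactly the $p$-integrable functions of the form

$$|F(z)|\,e^{-\pi|z|^2/2},\qquad F\text{ entire}. \tag{4}$$

The density of a lattice is the reciprocal of its covolume.

**Theorem 1.** *Let $\Lambda\subset\mathbb R^{2d}$ be a lattice of density $D\ge1$. Let $g\in\mathcal L^2(\mathbb R^d)$ be nonzero, with $B_p<\infty$ for all $p\in(0,2]$. Then*

$$\limsup_{p\to0}A_p\le D-1,\qquad B_p\ge D\,\|g\|_{\mathcal L^2}^p .$$

*Remark.* For $D>1$ it follows that $\tilde C_2/\tilde C_1\ge\big(D/(D-1)-o(1)\big)^{1/p}$. This ratio is also unbounded for $D=1$, and uniformity fails trivially if some $B_p$ is infinite. Hence no Gabor frame has constants that are uniform in $p$.

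The same holds with the weights $m_s(z)=(1+|z|^2)^{s/2}$ of [6]. Indeed, $m_s(z+\lambda)/m_s(\lambda)\to1$ as $\lambda\to\infty$. Shifting a signal to infinity along $\Lambda$ and using dominated convergence turns a weighted equivalence into an unweighted one with the same constants, first on a dense subspace and then on $\mathcal M^p$.

## III. THE GAUSSIAN WINDOW: UNIFORM BOUNDS AND LIMITS

From now on $g=\varphi$ and $d=1$. This also covers the lattices $\alpha\mathbb Z^d\times\beta\mathbb Z^d$ of [6], whose bounds are the $d$-th powers of those for $\alpha\mathbb Z\times\beta\mathbb Z$. To see this, apply (2) to (4) one variable at a time, and test on tensor products.

### Lattices

The first result is non-asymptotic in both the exponent and the density.

**Theorem 2.** *Let $\Lambda\subset\mathbb C$ be a lattice of density $D>1$. There is a constant $\kappa$, unchanged under rotations and dilations of $\Lambda$, such that for all $p\in(0,2]$ and $f\in\mathcal M^p$,*

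$$e^{-\kappa}(D-1)^{1/p}\|f\|_{\mathcal M^p}\le\Big(\sum_{\lambda\in\Lambda}|Vf(\lambda)|^p\Big)^{1/p}\le e^{\kappa}D^{1/p}\|f\|_{\mathcal M^p}. \tag{5}$$

*Remark.* For $p=2$ this contains the lower estimate of [4]. For $p\le1$, the usual argument expands $f$ with a dual window $h$ and obtains $A_p\ge\|h\|_{\mathcal M^p}^{-p}$. Every dual window has $|Vh(0)|=1/D$, so subharmonicity gives $\|h\|_{\mathcal M^p}^p\ge 2D^{-p}/p$. That argument therefore yields at best a lower bound of order $p$, whereas $A_p$ stays bounded away from zero.

*Remark.* Suppose that the analysis window in [6, Theorem 6] is Gaussian. By (5), the squared error after keeping $N$ coefficients is at most $\mathrm{const}\cdot\|f\|_{\mathcal M^p}^2\,N\,(D/N)^{2/p}$, with a constant independent of $p$. In this sense the dependence on $p$ is moderate: it amounts to counting coefficients in units of the redundancy.

### Irregular sampling sets

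A set is *separated* if the distances between its points are bounded below. Its Beurling densities $D^-$ and $D^+$ are the limits, as $R\to\infty$, of the smallest and the largest number of points per unit area in a disc of radius $R$.

**Theorem 3.** *For every separated set $\Lambda\subset\mathbb C$,*

$$\lim_{p\to0}A_p=\max(D^--1,\,0),\qquad \lim_{p\to0}B_p=D^+ .$$

*Remark.* By [9], [15], [16], a separated set generates a Gaussian frame if and only if $D^->1$. Theorem 3 shows that the excess $D^--1$ is itself a limit of frame bounds.

## IV. SECOND-ORDER ASYMPTOTICS AND THE COULOMB GAS

Let $Y\subset\mathbb C$ be a finite union of cosets of a lattice, with density $s$ and counting measure $\delta_Y$. Its potential $U_Y$ is the periodic solution with mean zero of

$$\Delta U_Y=2\pi(\delta_Y-s). \tag{6}$$

The Coulomb energy per point, $W(Y)$, is the average over $y\in Y$ of $\lim_{z\to y}\big(\log|z-y|-U_Y(z)\big)$.

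Fix a lattice $\Lambda$ of density $D>1$. For $L\in\mathbb N$ let $T_L=\mathbb C/L\Lambda$, a torus of area $|T_L|=L^2/D$, and let $\Lambda_L=\Lambda/L\Lambda$. We regard subsets $Z\subset\Lambda_L$ as periodic subsets of $\Lambda$ and define

$$J(Z)=\frac1{|T_L|}\sum_{\lambda\in\Lambda_L\setminus Z}U_Z(\lambda),\qquad J_L=\min\big\{J(Z):\#Z=\lfloor|T_L|\rfloor\big\}. \tag{7}$$

Since $U_{L\Lambda}$ is even, a set $Z$ of density $s$ satisfies

$$J(Z)=s\,\big(W(Z)-W(\Lambda)\big). \tag{8}$$

Thus (7) is the ground state problem for the Coulomb lattice gas with filling fraction $1/D$. This model is familiar from Josephson junction arrays, see Teitel and Jayaprakash [17].

**Theorem 4.** *For every lattice $\Lambda\subset\mathbb C$ of density $D>1$ the sequence $J_L$ converges. Denote its limit by $J(\Lambda)$ and let $M(\Lambda)=\max U_\Lambda$. Then (3) holds as $p\to0$. Equivalently,*

$$\tilde C_1\sim e^{J(\Lambda)/(D-1)}\,(D-1)^{1/p},\qquad \tilde C_2\sim e^{M(\Lambda)/D}\,D^{1/p}.$$

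*Remark.* The density need not be rational. The proof shows that, around a typical point, the zeros of nearly minimizing transforms converge to simple zeros at points of $\Lambda$. The upper bound $B_p$ is approached by placing the zeros at maximum points of $U_\Lambda$ instead.

## V. EXAMPLES

The constants can be evaluated for the standard frames of redundancy two and for the hexagonal frame of redundancy three.

**Proposition 5.** *(i) Let $\Lambda=\alpha\mathbb Z\times\beta\mathbb Z$ with $\alpha\beta=1/2$, and put $q=e^{-\pi\beta/\alpha}$. Then*

$$e^{M(\Lambda)}=q^{-1/12}\prod_{n\ge1}(1+q^{2n-1})^2,\qquad J(\Lambda)=\log2-M(\Lambda).$$

*For $\alpha=\beta$ both $J(\Lambda)$ and $M(\Lambda)$ equal $\frac12\log2$, so that*

$$\tilde C_1\to\sqrt2,\qquad \tilde C_2\sim2^{1/p+1/4}.$$

*(ii) For the hexagonal lattice of density $3$ we have $J(\Lambda)=\frac12\log3$ and $M(\Lambda)=\frac14\log3$.*

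*Remark.* A recent preprint [10] gives a proof of the conjecture of Sandier and Serfaty [14]. That statement implies that the hexagonal lattice minimizes $W$ among periodic sets of a given density. Granting it, (8) and Theorem 4 give

$$A_p=D-1+\tfrac p2\log D+o(p)$$

for every hexagonal lattice of density $D=k^2+kl+l^2>1$ with $k,l\in\mathbb Z$, because such a lattice has a hexagonal sublattice of density one. Nothing else in this paper depends on [10].

## VI. CONCLUSIONS AND OUTLOOK

In the sparse limit the frame bounds of a lattice are separated by a gap of at least one, whatever the window. For $d=1$ the Gaussian attains this gap. The shape of the lattice enters only at the next order, through two electrostatic constants.

Several questions remain open. For $d\ge2$, the Gaussian on $\alpha\mathbb Z^d\times\beta\mathbb Z^d$ with $\alpha\beta<1$ has $A_p\to(1/(\alpha\beta)-1)^d$, which is below the bound of Theorem 1. We do not know which windows and lattices attain that bound in higher dimensions. It would also be interesting to decide whether the periodic configurations behind Proposition 5 are exactly extremal on an interval of exponents.

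## VII. PROOFS

We write $K(a,r)$ for the closed ball with centre $a$ and radius $r$. In the plane, $\sigma_a$ is the uniform probability measure on $\partial K(a,r)$, and $\sigma_Y=\sum_{y\in Y}\sigma_y$. The mean of a periodic function is denoted by $\operatorname{av}$.

### A. Proof of Theorem 1

Let $Q$ be a fundamental parallelepiped of $\Lambda$. Integrating the upper bound in (2) for $f=\varphi_z$ over $z\in Q$ shows that $g\in\mathcal M^p$. By (4) and the sub-mean value inequality, the numbers $b_\mu=\sup_{Q+\mu}|Vg|^p$ are summable over $\mu\in\Lambda$.

Fix $L\in\mathbb N$ and put $T=\mathbb R^{2d}/L\Lambda$. Let $P$ be an orthogonal projection on $\mathcal L^2$ that commutes with the time-frequency shifts by $L\Lambda$. We claim that, with $\mathcal L^2$-norms,

$$A_p\int_T\|P\varphi_z\|^p\,dz\le\sum_{\lambda\in\Lambda/L\Lambda}\|Pg_\lambda\|^p\le B_p\int_T\|P\varphi_z\|^p\,dz. \tag{9}$$

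The operator $H_Ru=\int_{K(0,R)}Vu(z)\varphi_z\,dz$ is of trace class, and $0\le H_R\le\mathrm{Id}$. Hence

$$\|H_Ru\|^2\le\int_{|z|\le R}|Vu|^2,\qquad \|u-H_Ru\|^2\le\int_{|z|>R}|Vu|^2 .$$

Take an orthonormal basis $(e_j)$ and independent standard complex Gaussians $\xi_j$, and set $f=\sum_j\xi_jH_RPe_j$. Then $\mathbb E|\langle f,u\rangle|^p=c_p\|PH_Ru\|^p$ for every $u$, with $c_p>0$. In particular $f\in\mathcal M^p$ almost surely. Taking expectations in (2) gives

$$A_p\int\|PH_R\varphi_z\|^p\,dz\le\sum_{\lambda\in\Lambda}\|PH_Rg_\lambda\|^p\le B_p\int\|PH_R\varphi_z\|^p\,dz .$$

As $R\to\infty$, we have $\|g_\lambda-H_Rg_\lambda\|\to0$ uniformly for $|\lambda|\le R-\sqrt R$. The shell $\big||\lambda|-R\big|\le\sqrt R$ contributes $o(R^{2d})$. So do the remaining terms, because $b$ is summable and

$$\|H_Rg_\lambda\|^p\le C\sum_{|\mu|\le R+C}b_{\mu-\lambda}.$$

The integrals are treated in the same way. Dividing by the volume of $K(0,R)$ proves (9).

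The choice $P=\mathrm{Id}$ gives the assertion on $B_p$. For $A_p$, let $Z\subset\Lambda$ consist of $N=\lceil|T|\rceil-1$ cosets $\lambda_j+L\Lambda$. Let $P$ project onto the orthogonal complement of $\{g_\lambda:\lambda\in Z\}$.

The usual trace argument for the density theorem shows that $P\ne0$. To recall it, let $S$ be the frame operator of this subsystem and put $u_j=(t+S)^{-1/2}g_{\lambda_j}$ for $t>0$. The $L\Lambda$-shifts of the $u_j$ have frame operator $S(t+S)^{-1}\le\mathrm{Id}$, so $\|u_j\|\le1$. Since $V$ is an isometry,

$$\int_T\langle S(t+S)^{-1}\varphi_z,\varphi_z\rangle\,dz=\sum_j\|u_j\|^2\le N<|T| .$$

As $t\to0$, the left side tends to $\int_T(1-\|P\varphi_z\|^2)\,dz$. Thus $P\neq0$.

By (4), the transform of a nonzero vector in the range of $P$ vanishes only on a null set. Hence $P\varphi_z\ne0$ for almost every $z$, and the integral in (9) tends to $|T|$ as $p\to0$. At least $N$ terms of the sum vanish, so

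$$\limsup_{p\to0}A_p\le(L^{2d}-N)/|T| .$$

The right side tends to $D-1$ as $L\to\infty$. $\square$

### B. Proof of Theorem 2

We start with a local estimate. Its case $b=0$ is an inequality of Hardy–Stein type, for which we claim no novelty.

**Lemma 6.** *Let $G\not\equiv0$ be holomorphic near $K=K(0,r)$, let $w=\log|G|+\pi b|z|^2/2$, and put*

$$m=\int e^{pw}\,d\sigma_0,\qquad I=\frac p{2\pi}\int_Ke^{pw}|\nabla w|^2 .$$

*(i) If $b\ge0$, then $m-I\le e^{p\pi br^2/2}|G(0)|^p$.*

*(ii) If $b=-1$, then $m-(1+p\pi r^2/2)\,I\le|G(0)|^p\le e^{p\pi r^2/2}\,m$.*

*Proof of Lemma 6.* In the sense of distributions,

$$\Delta e^{pw}=p^2e^{pw}|\nabla w|^2+2\pi pb\,e^{pw}. \tag{10}$$

There is no point mass at a zero of $G$, since the flux through a circle of radius $\epsilon$ around it is $O(\epsilon^p)$. Regarding $m$ as a function of the radius, we obtain

$$\frac rp\,m'(r)=I+b\int_Ke^{pw}. \tag{11}$$

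First let $b=0$. By scaling and continuity we may assume that $r=1$ and that $G$ has no zeros on the circle. Write $G=\Theta H$, with a finite Blaschke product $\Theta$ and $H$ zero-free, and let $k=H^{p/2}$. Then (11) reads

$$I=\int|k|^2\partial_r\log|\Theta|\,d\sigma_0+\frac2p\int|k|^2\partial_r\log|k|\,d\sigma_0 .$$

The last integral is nonnegative, so replacing $2/p$ by $1$ can only decrease the right side. With $\Theta k=\sum_n c_nz^n$ this gives

$$I\ge\sum_n n|c_n|^2\ge m-|c_0|^2\ge m-|G(0)|^p,$$

where the last step uses $|\Theta(0)|^2\le|\Theta(0)|^p$.

For general $b$, the circular mean of $|G|^p$ is $e^{-p\pi br^2/2}m$. The case just proved, together with (11) and an integration by parts, yields

$$e^{p\pi br^2/2}|G(0)|^p\ge(1+\pi br^2)\,m-\frac rp\,m'(r)=m-I+b\int_0^r\pi t^2m'(t)\,dt .$$

By (11), $m'\ge0$ if $b\ge0$, and $tm'(t)\le pI$ for $t\le r$ if $b=-1$. This proves (i) and the first inequality in (ii). The second one is the subharmonicity of $|G|^p$. $\square$

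For $f$ with $\|f\|_{\mathcal M^p}=1$ we use the notation

$$v=\log|Vf|,\qquad\rho=e^{pv},\qquad\nu=\frac p{2\pi}\,\rho\,|\nabla v|^2 .$$

By (4), Lemma 6(ii) applies to $v$ around any centre. Moreover,

$$\Delta\rho=2\pi p(\nu-\rho),\qquad\int\nu=\int\rho=1,\qquad\int|\nabla\rho|\le\sqrt{2\pi p}. \tag{12}$$

The first formula is (10). The second, which is the identity of Carlen [5], follows by testing against dilates of a cutoff function. The third follows by Cauchy–Schwarz.

**Lemma 7.** *Suppose that the discs $K(\lambda,r)$, $\lambda\in\Lambda$, are disjoint, and let $\Omega_r$ be the complement of their union. Let $u$ be bounded and Lipschitz with $\Delta u=2\pi(\sigma_\Lambda-\tau)$, where $\tau$ is a bounded function. Put $X=\int\tau\rho+p\int u(\nu-\rho)$. Then*

$$X-1-\frac{p\pi r^2}2+\int_{\Omega_r}\nu\;\le\;\sum_{\lambda\in\Lambda}\rho(\lambda)\;\le\;e^{p\pi r^2/2}X .$$

*Proof of Lemma 7.* Green's formula and (12) give $\int\rho\,d\sigma_\Lambda=X$. No term arises at infinity because $\rho$ and $\nabla\rho$ are integrable. Now sum Lemma 6(ii) over the discs and use $\int\nu=1$. $\square$

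For a lattice $\Lambda$, let $Q$ be the fundamental parallelogram of a reduced basis, centred at $0$. Let $r_0$ be one third of the length of a shortest nonzero vector, so that $K(0,r_0)$ lies in the interior of $Q$. For $r\le r_0$ and a periodic set $Y\subset\Lambda$ of density $s$, define the smeared potential

$$u_Y=U_Y+\sum_{y\in Y}\log^+\frac r{|\cdot-y|}=U_Y*\sigma_0+\frac{\pi sr^2}2 . \tag{13}$$

It is Lipschitz, with $\Delta u_Y=2\pi(\sigma_Y-s)$ and $\operatorname{av}(u_Y)=\pi sr^2/2$. In each disc $K(\lambda,r)$, the function $u_Y+\pi s|z-\lambda|^2/2$ is harmonic.

*Conclusion of the proof of Theorem 2.* Take $r=r_0$ and

$$\kappa=\max u_\Lambda-\min u_\Lambda+\pi Dr^2/2 .$$

This number is invariant under rotations and dilations of $\Lambda$. Lemma 7 with $u=u_\Lambda$ and $\tau=D$ gives $B_p\le De^{p\kappa}$.

For the lower bound let $w=v-u_\Lambda$. The product rule gives

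$$\Delta e^{pw}=p^2e^{pw}|\nabla w|^2+2\pi p\,e^{pw}(D-1-\sigma_\Lambda).$$

We integrate over $\mathbb C$. On each disc $K(\lambda,r)$, Lemma 6(i) applies to $w$ with $b=D-1$. Therefore

$$(D-1)\int e^{pw}=\int e^{pw}d\sigma_\Lambda-\frac p{2\pi}\int e^{pw}|\nabla w|^2\le e^{p\pi(D-1)r^2/2}\sum_\lambda e^{pw(\lambda)} .$$

Since $e^{pw}=\rho e^{-pu_\Lambda}$, this implies $A_p\ge(D-1)e^{-p\kappa}$. $\square$

### C. Proof of Theorem 3

Choose $r$ so that the discs $K(\lambda,r)$ are disjoint. For $R>r$ let $\chi_R$ be the uniform probability density on $K(0,R)$. The function $\psi=\log|\cdot|*(\sigma_0-\chi_R)$ is Lipschitz and vanishes outside $K(0,R)$. Lemma 7 with $u=\delta_\Lambda*\psi$ and $\tau=\delta_\Lambda*\chi_R$ gives

$$A_p\ge\inf\tau-1-O(p),\qquad B_p\le\sup\tau+O(p).$$

Letting $p\to0$ and then $R\to\infty$, we get $\liminf A_p\ge D^--1$ and $\limsup B_p\le D^+$.

For the converse, let $Y$ be separated and let $k$ be a Gaussian probability density. Averaging over large discs shows that

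$$\inf\,\delta_Y*k\le D^-(Y),\qquad\sup\,\delta_Y*k\ge D^+(Y).$$

Testing (2) on the functions $\varphi_a$, $a\in\mathbb C$, therefore gives $B_p\ge D^+$ and $A_p\le D^-$. It remains to bound $A_p$ from above when $D^->0$.

Fix $0<s<\min(1,D^-)$. For large $n$, every square of side $n/\sqrt s$ contains at least $n^2$ points of $\Lambda$. Selecting $n^2$ of them in each square of a tiling, we obtain a set $Z\subset\Lambda$ which is a bounded perturbation of $s^{-1/2}\mathbb Z^2$. It satisfies $D^-(\Lambda\setminus Z)=D^--s$.

We apply the estimates of Seip and Wallstén [16, Lemma 2.2] for separated bounded perturbations of a square lattice. For each $a\in\mathbb C$ they provide an entire function $G_a$ with zero set $Z-a$ and

$$\operatorname{dist}(z,Z-a)\,e^{-C(1+|z|^{3/2})}\le|G_a(z)|e^{-\pi s|z|^2/2}\le e^{C(1+|z|^{3/2})} .$$

Here $C$ depends only on $s$, the separation and the size of the perturbation, and so can be chosen independently of $a$.

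Choose $f$ with $|Vf(a+z)|=|G_a(z)|e^{-\pi|z|^2/2}$. Put $c=p(1-s)/2$ and $k(z)=ce^{-\pi c|z|^2}$. On the scale $|z|=O(p^{-1/2})$ of $k$ we have $p|z|^{3/2}\to0$, and the Gaussian controls the tails. Also, the $\epsilon$-neighbourhood of $Z-a$ has $k$-mass $O(\epsilon^2)$. Hence, uniformly in $a$,

$$c\,\|f\|_{\mathcal M^p}^p\ge1-o(1),\qquad c\sum_\lambda|Vf(\lambda)|^p\le(\delta_{\Lambda\setminus Z}*k)(a)+o(1).$$

Taking the infimum over $a$ gives $\limsup A_p\le D^--s$. Finally let $s\uparrow\min(1,D^-)$. $\square$

### D. Proof of Theorem 4

Put $\gamma=-W(\Lambda)$. Since $U_\Lambda$ is even, $U_\Lambda(z)=\log|z|+\gamma+O(|z|^2)$ near $0$. It is superharmonic off $\Lambda$, so (13) gives

$$\gamma+\log r-Cr^2\le u_\Lambda\le M(\Lambda)+\pi Dr^2/2, \tag{14}$$

with $C$ independent of $r$. For fixed $r$, (12) and the Poincaré inequality on the cells $Q+\lambda$ give, uniformly in $f$,

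$$\int u_\Lambda\rho=\pi Dr^2/2+O(\sqrt p). \tag{15}$$

Our test functions come from periodic zero sets.

**Lemma 8.** *If $Y\subset\mathbb C$ is $L\Lambda$-periodic with density $s<1$, then*

$$A_p\le\frac{|T_L|^{-1}\sum_{\lambda\in\Lambda_L}e^{pU_Y(\lambda)}}{\operatorname{av}(e^{pU_Y})}\le B_p .$$

*Proof of Lemma 8.* By (6), for each $a\in\mathbb C$ the function $e^{U_Y(z)}e^{-\pi(1-s)|z-a|^2/2}$ is of the form (4). It is also $p$-integrable. Insert it in (2) and integrate over $a\in LQ$. $\square$

*The upper frame bound*

Lemma 7, (14) and (15) give

$$\limsup_{p\to0}\,(B_p-D)/p\le M(\Lambda)+\pi Dr^2/2$$

for every $r\le r_0$. Conversely, let $z_0$ maximize $U_\Lambda$ and let $Y=Z+z_0$, where $Z\subset\Lambda$ is a fixed periodic set of density $s<1$. Then

$$|T_L|^{-1}\sum_{\lambda\in\Lambda_L}U_Y(\lambda)=s\,U_\Lambda(z_0),$$

so Lemma 8 gives $B_p\ge D+psM(\Lambda)+O(p^2)$. Letting $r\to0$ in the first estimate and $s\to1$ in the second proves the expansion of $B_p$.

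*Energy and rounding*

Fix $r\le r_0$. For $Y,Y'\subset\Lambda_L$ of densities $s,s'$, integration by parts and the properties of (13) give

$$\frac1{2\pi}\operatorname{av}(\nabla u_Y\cdot\nabla u_{Y'})=\pi r^2ss'-\frac1{|T_L|}\sum_{\lambda\in Y'}u_Y(\lambda). \tag{16}$$

Call a real function $\phi\in H^1(T_L)$ *admissible* if $\operatorname{av}\phi=0$ and $\operatorname{av}|\nabla\phi|^2\le2\pi$, and write $\phi_\lambda=\int\phi\,d\sigma_\lambda$. For real weights $c=(c_\lambda)_{\lambda\in\Lambda_L}$ define the seminorm

$$\|c\|_*=\sup_{\phi\text{ admissible}}\frac1{|T_L|}\sum_\lambda c_\lambda\phi_\lambda .$$

By duality, $\|\mathbf 1_Z\|_*^2=\frac1{2\pi}\operatorname{av}|\nabla u_Z|^2$. Subtracting (16) for the pair $(Z,\Lambda_L\setminus Z)$ from (16) for the pair $(\Lambda_L,Z)$, we find for $Z$ of density $s$ that

$$\|\mathbf 1_Z\|_*^2=J(Z)-s(\gamma+\log r)+\pi r^2s^2 . \tag{17}$$

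Since $W(L\Lambda)=W(\Lambda)+\log L$, it follows from (8) that a single site has $\|\mathbf 1_{\{0\}}\|_*^2=O(L^{-2}\log L)$.

Join two sites by an edge if their cells share a side. For admissible $\phi$, the trace and Poincaré inequalities give

$$\sum_{\text{edges }\lambda\lambda'}|\phi_\lambda-\phi_{\lambda'}|^2\le CL^2,\qquad\sum_\lambda|\phi_\lambda|\le CL^3 . \tag{18}$$

**Lemma 9.** *Let $c\in[0,1]^{\Lambda_L}$ have an integer sum, and suppose that $c_\lambda\in\{0,1\}$ outside a connected set of $k$ sites. Then there is $Z\subset\Lambda_L$ with $\#Z=\sum c_\lambda$ and $\|\mathbf 1_Z-c\|_*\le C\sqrt k/L$.*

*Proof of Lemma 9.* Walk around a spanning tree of the connected set, using each edge twice, and number the sites $\lambda_1,\dots,\lambda_k$ in order of first visit. Let $S_i=c_{\lambda_1}+\dots+c_{\lambda_i}$, and let $t_i$ be its fractional part. Replace $c_{\lambda_i}$ by $\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor\in\{0,1\}$.

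As $t_0=t_k=0$, the sum of the weights is preserved, and $\sum c_\lambda\phi_\lambda$ decreases by

$$\sum_{i<k}t_i\,(\phi_{\lambda_i}-\phi_{\lambda_{i+1}}).$$

In absolute value this is at most twice the sum of $|\phi_\lambda-\phi_{\lambda'}|$ over the edges of the tree. By (18) it is at most $C\sqrt k\,L$. $\square$

Applying Lemma 9 to the constant weight $\lfloor|T_L|\rfloor/L^2$ and using (17), we see that the sequence $J_L$ is bounded.

*Bounding $A_p$ from above*

Let $r=r_0$ and $L=L(p)=\lceil p^{-2/3}\rceil$. Delete one point from a minimizer in (7) and call the result $Z$. Its density satisfies $0<1-s\le2/|T_L|=o(p)$. By (17) and the estimate for a single site, $\|\mathbf 1_Z\|_*$ is bounded and $J(Z)=J_L+o(1)$.

Write $u=u_Z$. Pairing $\nabla u$ with a translate of $\nabla u_{\{0\}}$ gives

$$|u*\sigma_0-\operatorname{av}u|\le|T_L|\,\|\mathbf 1_Z\|_*\|\mathbf 1_{\{0\}}\|_*=O(L\sqrt{\log L}).$$

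The difference $u*\sigma_0-u=(\sigma_Z-s)*\log^+(r/|\cdot|)$ is uniformly bounded. Hence $e^{pu}\to1$ uniformly.

For $\lambda\in\Lambda\setminus Z$, Jensen's inequality gives $e^{pU_Z(\lambda)}\le e^{p\pi sr^2/2}\int e^{pu}d\sigma_\lambda$. Integration by parts and (16) yield

$$\begin{aligned}\frac1{|T_L|}\sum_{\lambda\in\Lambda_L\setminus Z}\int e^{pu}d\sigma_\lambda&=(D-s)\operatorname{av}(e^{pu})-\frac p{2\pi}\operatorname{av}\big(e^{pu}\nabla u\cdot\nabla u_{\Lambda\setminus Z}\big)\\&=(D-s)\big(\operatorname{av}(e^{pu})-p\pi sr^2\big)+pJ(Z)+o(p).\end{aligned}$$

On $K(\zeta,r)$ with $\zeta\in Z$ we have $e^{pU_Z}=e^{pu}(|z-\zeta|/r)^p$, and elsewhere $U_Z=u$. Thus

$$\operatorname{av}(e^{pU_Z})=\operatorname{av}(e^{pu})-p\pi sr^2/2+o(p).$$

In the quotient of Lemma 8 the terms containing $r$ cancel, and we obtain

$$A_p\le D-1+pJ_{L(p)}+o(p). \tag{19}$$

*Screening*

The next lemma turns an infinite configuration into periodic ones with the right number of points.

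**Lemma 10.** *Let $Z\subset\Lambda$, and let $E$ be a locally square-integrable vector field with $\operatorname{div}E=2\pi(\sigma_Z-1)$. Suppose that, as $L\to\infty$, $E(L\,\cdot)\to0$ weakly in $\mathcal L^2(Q)$ and*

$$\frac1{2\pi|T_L|}\int_{LQ}|E|^2\to\mathcal E .$$

*Then $\limsup J_L\le\mathcal E+\gamma+\log r$.*

*Proof of Lemma 10.* Put $\theta=1/D$ and $E_0=\theta\nabla u_\Lambda$. This field is bounded and periodic with mean zero, and $\operatorname{div}E_0=2\pi(\theta\sigma_\Lambda-1)$.

Fix a small $\eta>0$. Choose a smooth function $0\le\chi\le1$, compactly supported in the interior of $Q$ and equal to $1$ on $(1-\eta)Q$. With $\chi_L=\chi(\cdot/L)$, define on $T_L$

$$E_L=E_0+\chi_L(E-E_0),\qquad c_\lambda=\theta+\chi_L(\lambda)\big(\mathbf 1_Z(\lambda)-\theta\big)\in[0,1].$$

Testing $\operatorname{div}E_L$ against $\phi\in H^1(T_L)$ gives

$$\begin{aligned}\sum_\lambda c_\lambda\phi_\lambda-\int\phi={}&-\frac1{2\pi}\int E_L\cdot\nabla\phi-\frac1{2\pi}\int\phi\,\nabla\chi_L\cdot(E-E_0)\\&-\sum_\lambda\big(\mathbf 1_Z(\lambda)-\theta\big)\int\phi\,\big(\chi_L-\chi_L(\lambda)\big)\,d\sigma_\lambda .\end{aligned} \tag{20}$$

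For admissible $\phi$, the functions $L^{-1}\phi(L\,\cdot)$ lie in a fixed compact subset of $\mathcal L^2(Q)$ by Rellich's theorem. Since $(E-E_0)(L\,\cdot)\to0$ weakly, the second term on the right is $o(L^2)$, uniformly in $\phi$.

In the last term, $\chi_L-\chi_L(\lambda)$ is $O(L^{-1})$ on the circle and has circular mean $O(L^{-2})$. Each summand is therefore bounded by

$$CL^{-1}\|\nabla\phi\|_{\mathcal L^2(Q+\lambda)}+CL^{-2}|\phi_\lambda| ,$$

and the sum is $O(L)$ by (18). Finally, $|E_L|^2\le|E|^2+(1-\chi_L)|E_0|^2$ by convexity. We conclude that

$$\limsup_{L\to\infty}\|c\|_*^2\le\mathcal E+C\eta .$$

Taking $\phi=1$ in (20) shows that $\sum c_\lambda=|T_L|+o(L)$. A fixed positive proportion of the sites have $\chi_L(\lambda)=0$, and there $c_\lambda=\theta\in(0,1)$. Adding a common constant of size $o(1/L)$ at these sites makes the sum equal to $\lfloor|T_L|\rfloor$. By (18), this changes $\|c\|_*$ by $o(1)$.

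All fractional weights lie outside $(1-\eta)LQ$, in a connected set of $O(\eta L^2)$ sites. Lemma 9 gives sets $Z_L$ with $\#Z_L=\lfloor|T_L|\rfloor$ and

$$\limsup_{L\to\infty}\|\mathbf 1_{Z_L}\|_*\le\sqrt{\mathcal E+C\eta}+C\sqrt\eta .$$

Now use (17) and let $\eta\to0$. $\square$

*Bounding $A_p$ from below*

Put $J_*=\liminf_{p\to0}(A_p-D+1)/p$, which is finite by Theorem 2 and (19). We shall prove that

$$\limsup_{L\to\infty}J_L\le J_* . \tag{21}$$

Choose $p_n\to0$ and normalized $f_n$ with $\sum_\lambda\rho_n(\lambda)=D-1+p_nJ_*+o(p_n)$. By Lemma 7, (14) and (15), for every $r\le r_0$,

$$\limsup_{n\to\infty}\frac1{2\pi}\int_{\Omega_r}\rho_n|\nabla v_n|^2\le J_*-\gamma-\log r+Cr^2 . \tag{22}$$

Here and below $C$ is independent of $r$, and vector fields are written as complex functions.

*Step 1: a random origin.* Let $\lambda_n\in\Lambda$ be random with law $P_n(\lambda)=\int_{Q+\lambda}\rho_n$, and put

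$$R_n=\frac{\rho_n(\cdot+\lambda_n)}{D\,P_n(\lambda_n)},\qquad E_n=\nabla v_n(\cdot+\lambda_n).$$

Then $R_n$ has mean $1$ on $Q$. For every $h\ge0$ and $\mu\in\Lambda$,

$$D\,\mathbb E\int_{Q+\mu}R_n(z)\,h(z+\lambda_n)\,dz=\int\rho_nh . \tag{23}$$

By (12), (23) and the Poincaré inequality, $R_n\to1$ in $\mathcal L^1_{\rm loc}$ in probability. Let compact sets $\mathcal K_j$ exhaust $\mathbb C\setminus\Lambda$. By (22) and (23), the variables $I_{n,j}=\int_{\mathcal K_j}R_n|E_n|^2$ have bounded expectations for each $j$.

Let $\mathcal S$ be a countable, dense and $\Lambda$-invariant subset of $\mathbb C\setminus\Lambda$. The triples

$$\big(R_n,\ (I_{n,j})_j,\ (E_n(z))_{z\in\mathcal S}\big)$$

are tight in $\mathcal L^1_{\rm loc}\times[0,\infty)^{\mathbb N}\times(\mathbb C\cup\{\infty\})^{\mathcal S}$. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that they converge almost surely.

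*Step 2: the limiting field.* Fix a realization for which convergence holds, and a compact set $\mathcal K\subset\mathbb C\setminus\Lambda$. Apply Lemma 6(ii) to $R_n$, with centres in $\mathcal K$ and radii up to a fixed $\epsilon<\operatorname{dist}(\mathcal K,\Lambda)$. The term $I$ is $O(p_n)$, because the $I_{n,j}$ are bounded in $n$. Averaging over the radius shows that $R_n(z)$ differs from its mean on $K(z,\epsilon)$ by $o(1)$, uniformly for $z\in\mathcal K$. Hence $R_n\to1$ locally uniformly off $\Lambda$.

By (4), $\overline{E_n}+\pi\bar z$ is the logarithmic derivative of an entire function with the same zeros as $R_n$. Near any compact subset of $\mathbb C\setminus\Lambda$ it is therefore eventually holomorphic, and bounded in $\mathcal L^2$. By Vitali's theorem, $E_n$ converges locally uniformly off $\Lambda$ to a field $E$.

By the argument principle, the number of zeros in $K(\lambda,r_0)$ is eventually a constant $k_\lambda\in\{0,1,2,\dots\}$, and these zeros tend to $\lambda$. Subtracting their poles and using the maximum principle, we see that $\overline E+\pi\bar z-k_\lambda/(z-\lambda)$ is holomorphic at $\lambda$. In particular,

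$$\operatorname{div}E=2\pi\Big(\sum_\lambda k_\lambda\delta_\lambda-1\Big).$$

By (12), $\sum_\lambda|P_n(\lambda+\mu)-P_n(\lambda)|\le|\mu|\sqrt{2\pi p_n}$ for $\mu\in\Lambda$. The law of $E$ is therefore $\Lambda$-invariant. Fatou's lemma, (22) and (23) give

$$\frac D{2\pi}\,\mathbb E\int_{Q\setminus K(0,r)}|E|^2\le J_*-\gamma-\log r+Cr^2,\qquad 0<r\le r_0 . \tag{24}$$

*Step 3: the zeros are simple.* By (24), stationarity and the mean value property, the supremum of $|E|$ on any compact subset of $\mathbb C\setminus\Lambda$ has a finite second moment. So do $k_0$ and, by the maximum principle, $\sup_{K(0,r_0)}|E-k_0/\bar z|$.

The flux of $E$ through $\partial Q$ is $2\pi(k_0-1/D)$. Its expectation vanishes by stationarity, so $\mathbb Ek_0=1/D$. As $r\to0$, the left side of (24) equals

$$D\,\mathbb E[k_0^2]\log(1/r)+O(1).$$

Hence $\mathbb E[k_0^2]\le1/D=\mathbb Ek_0$. Since $k_0$ is an integer, it lies in $\{0,1\}$ almost surely. Thus $k_\lambda=\mathbf 1_Z(\lambda)$ for a random set $Z\subset\Lambda$.

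*Step 4: passage to periodic sets.* For fixed $r$, the field

$$E^{(r)}(z)=E(z)-\sum_{\zeta\in Z}\frac{\mathbf 1_{K(\zeta,r)}(z)}{\bar z-\bar\zeta}$$

is stationary and has divergence $2\pi(\sigma_Z-1)$. By (24) and Step 3,

$$\frac D{2\pi}\,\mathbb E\int_Q|E^{(r)}|^2\le J_*-\gamma-\log r+Cr^2 .$$

Apply the ergodic theorem for $\mathbb Z^2$-actions to $E^{(r)}$ and $|E^{(r)}|^2$. Almost surely, $E^{(r)}(L\,\cdot)$ converges weakly in $\mathcal L^2(Q)$ to a constant vector, and the mean of $|E^{(r)}|^2/(2\pi)$ over $LQ$ converges. We may choose a realization in which the latter limit is at most its expectation.

Subtracting the constant vector preserves the divergence and does not increase this limit. Lemma 10 now gives $\limsup J_L\le J_*+Cr^2$. Letting $r\to0$ proves (21).

*Conclusion of the proof of Theorem 4.* The function $L(p)$ takes every large integer value. Hence (19) and (21) give

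$$J_*\le\liminf J_L\le\limsup J_L\le J_* .$$

Thus $J_L\to J_*$, and (19) shows that $(A_p-D+1)/p$ converges to the same limit. $\square$

### E. Proof of Proposition 5

We adapt the Fourier argument of Bétermin and Knüpfer [3] to the logarithmic potential. With the planar heat kernel $h_t$,

$$U_Y=-2\pi\int_0^\infty(h_t*\delta_Y-s)\,dt .$$

For every $t$, the heat kernel of a rectangular torus is smallest at the centre of the cell, by Jacobi's product formula. For a hexagonal torus it is smallest at the barycentres of the two triangles, by Baernstein [1]. These points therefore maximize $U_\Lambda$.

Now fix $\#Z$. By the same representation, $Z$ minimizes $J(Z)$ if, for every $t$, it minimizes

$$\sum_{\lambda\in\Lambda_L}\sum_{\mu\in\Lambda}\mathbf 1_Z(\lambda)\mathbf 1_Z(\lambda+\mu)h_t(\mu)=L^{-2}\sum_\xi|\widehat{\mathbf 1_Z}(\xi)|^2\sum_{\mu\in\Lambda}h_t(\mu)e^{2\pi i\langle\xi,\mu\rangle},$$

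where $\xi$ runs over the characters of $\Lambda_L$. The term $\xi=0$ and the total $\sum_\xi|\widehat{\mathbf 1_Z}(\xi)|^2$ depend only on $\#Z$. By Poisson summation, the inner sum on the right is a positive multiple of a heat kernel on the dual torus, which is again rectangular or hexagonal.

In case (i) let $Z$ be the checkerboard sublattice, and in case (ii) let it be the hexagonal sublattice of index $3$. The nonzero frequencies of $\mathbf 1_Z$ are exactly the minimum points described above. Hence $Z$ is a minimizer in (7) whenever $D$ divides $L$. By Theorem 4 and (8),

$$J(\Lambda)=W(Z)-W(\Lambda).$$

For lattices $\Gamma\subset\Gamma'$ and $t\in\mathbb C\setminus\{0\}$, the definitions give

$$\sum_{0\ne\mu\in\Gamma'/\Gamma}U_\Gamma(\mu)=W(\Gamma)-W(\Gamma'),\qquad W(t\Gamma)=W(\Gamma)+\log|t| .$$

In case (i), adjoining the cell centres to $\Lambda$ produces $\frac12Z$. Hence $J(\Lambda)+M(\Lambda)=W(Z)-W(\frac12Z)=\log2$. If $\alpha=\beta$, then $Z$ is similar to $\Lambda$ with ratio $\sqrt2$, so $J(\Lambda)=\frac12\log2$. In general, Kronecker's second limit formula gives the value of $U_\Lambda$ at the centre as $\log|\vartheta_3(0,\tau)/\eta(\tau)|$ with $\tau=i\beta/\alpha$. This is the logarithm of the stated product.

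In case (ii), $Z$ is similar to $\Lambda$ with ratio $\sqrt3$, and adjoining the barycentres to $\Lambda$ gives a similar lattice with ratio $1/\sqrt3$. Therefore $J(\Lambda)=2M(\Lambda)=\frac12\log3$. $\square$

## REFERENCES

[1] Baernstein II, A. (1997). A minimum problem for heat kernels of flat tori. In *Extremal Riemann Surfaces*, Contemporary Mathematics 201, pp. 227–243.

[2] Berndtsson, B. and J. Ortega-Cerdà (1995). On interpolation and sampling in Hilbert spaces of analytic functions. *Journal für die reine und angewandte Mathematik* 464, 109–128.

[3] Bétermin, L. and H. Knüpfer (2018). On Born's conjecture about optimal distribution of charges for an infinite ionic crystal. *Journal of Nonlinear Science* 28, 1629–1656.

[4] Borichev, A., K. Gröchenig, and Yu. Lyubarskii (2010). Frame constants of Gabor frames near the critical density. *Journal de Mathématiques Pures et Appliquées* 94, 170–182.

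[5] Carlen, E. A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *Journal of Functional Analysis* 97, 231–249.

[6] Dahlke, S., S. Heuer, H. Holzmann, and P. Tafo (2022). Statistically optimal estimation of signals in modulation spaces using Gabor frames. *IEEE Transactions on Information Theory* 68.

[7] Galperin, Y. V. and S. Samarah (2004). Time-frequency analysis on modulation spaces $M_m^{p,q}$, $0<p,q\le\infty$. *Applied and Computational Harmonic Analysis* 16, 1–18.

[8] Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis*. Birkhäuser.

[9] Lyubarskii, Yu. (1992). Frames in the Bargmann space of entire functions. In *Entire and Subharmonic Functions*, Advances in Soviet Mathematics 11, pp. 167–180.

[10] OpenAI (2026). Triangular minimality for planar Coulomb renormalized energy. Preprint, github.com/openai/math.

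[11] Optimal lattice sampling in the Fock space (2026). *arXiv preprint 2612.20081*.

[12] Rauhut, H. (2007). Coorbit space theory for quasi-Banach spaces. *Studia Mathematica* 180, 237–253.

[13] Rougerie, N. and S. Serfaty (2016). Higher-dimensional Coulomb gases and renormalized energy functionals. *Communications on Pure and Applied Mathematics* 69, 519–605.

[14] Sandier, E. and S. Serfaty (2012). From the Ginzburg–Landau model to vortex lattice problems. *Communications in Mathematical Physics* 313, 635–743.

[15] Seip, K. (1992). Density theorems for sampling and interpolation in the Bargmann–Fock space I. *Journal für die reine und angewandte Mathematik* 429, 91–106.

[16] Seip, K. and R. Wallstén (1992). Density theorems for sampling and interpolation in the Bargmann–Fock space II. *Journal für die reine und angewandte Mathematik* 429, 107–113.

[17] Teitel, S. and C. Jayaprakash (1983). Josephson-junction arrays in transverse magnetic fields. *Physical Review Letters* 51, 1999–2002.

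[18] Toft, J. (2014). Gabor analysis for a broad class of quasi-Banach modulation spaces. *arXiv preprint 1404.0758*.
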